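# Bayes-Optimal Learning of Two Service Modes Follows a Queue-Length Threshold Outside a Bounded Final Window

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markovian single-server queue can switch between a fast base mode and a slow premium mode. The rates are known, but the reward distributions must be learned. When rewards are known, a queue-length threshold is optimal. We ask whether the exactly optimal *learner*, which must also decide when to experiment, has the same form. Assume a positive holding cost, a base mode that is strictly faster and stabilizes the queue, and rewards with means in $[0,R]$ and variances at most $\sigma^2$. We prove that, for every prior and horizon $T$, Bayesian regret is minimized by a belief-dependent threshold rule at all times up to $T-T_0$. The window length $T_0$ and a bound on the thresholds are independent of the prior and of $T$. No window is needed if the horizon is a fixed number of customers. It follows that, on any family of instances that is totally bounded in total variation, mixtures of threshold learners match any policy on all instances at once, up to an additive constant independent of $T$. Two counterexamples mark the limits of the result. The window cannot be dropped, and with three modes the optimal learner can slow down as the queue grows, however distant the horizon.

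## 1 Introduction

A provider that introduces a slower but possibly better way of serving customers, such as AI-assisted drafting of replies, must learn its value while managing a queue. Xing, Hu, Kalvit and Sarhangian [15] model this as a single-server queue with two modes and unknown rewards. They show that a threshold policy is optimal under full information, and design learning algorithms that search among thresholds. Their episodic UCB algorithm has $\tilde O(\sqrt T)$ regret. Their greedy algorithm has constant regret when the optimal threshold is known to exceed one.

This leaves a structural question: *is the best way to learn itself a threshold rule?* A long queue makes a slow experiment more expensive, but it also holds more customers who would benefit from the result. The usual proof of threshold optimality, by concavity of the value function, does not settle the matter. The two modes lead to different posterior beliefs, so their comparison involves two values of information, both of which depend on the queue length.

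We answer the question for arbitrary priors, including nonparametric priors and priors that correlate the two modes. For a fixed population of customers, a threshold rule is optimal throughout (Theorem 1). For the time-horizon regret of [15], in the non-degenerate case, it is optimal except in a final window of bounded length (Theorem 2). This has a prior-free consequence: on totally bounded families of instances, restricting to mixtures of threshold learners costs $O(1)$ (Corollary 3), whereas worst-case regret grows like $\sqrt T$ [15]. The window and the restriction to two modes are both necessary (Proposition 4). Our analysis rests on a closed equation for the advantage of one mode over the other, which holds because the two experiments commute.

**Related work.** First, monotone service rate control is classical when the primitives are known [7, 13, 9], and has been studied under Markov-modulated arrivals [10]. There the action does not affect what the controller knows. Second, work on learning in queues bounds the regret of particular algorithms, for admission [6], pricing over a class of threshold policies [5], automation [12] and Thompson sampling [1]. It does not identify the optimal learner. Third, the closest structural result we know is by Afèche and Ata [2]. They find a nested-threshold structure for Bayesian pricing in a queue, with a two-point prior and a single informative action. Alizamir, de Véricourt and Sun [3] study beliefs about the customer in service, rather than learning that carries over to later customers. Here both actions are informative and the prior is unrestricted.

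Three of our tools are adapted from earlier work. The advantage equation is a queueing version of the two-armed bandit recursion of Fabius and van Zwet [8] and Berry [4]. Our coupling of idle periods is in the spirit of Ornstein's coupling [11]. Corollary 3 uses Wald's complete class argument [14].

## 2 Model and Problem Formulation

We use the model of [15]. Customers arrive in a Poisson stream of rate $\lambda>0$, and each costs $c\ge0$ per unit time in the system. We write $Q(t)$ for the number in system.

**Service modalities.** The server works whenever $Q(t)\ge1$ and switches preemptively between modes $x\in\{p,b\}$, which have exponential rates $0<\mu^p\le\mu^b$. A completion in mode $x$ yields an independent, observed reward with law $\nu^x$ and mean $r^x$. The rates and $c$ are known. The instance $\nu=(\nu^p,\nu^b)$ is unknown and lies in the set $\mathcal N$ of pairs with means in $[0,R]$ and variances at most $\sigma^2$. Compared with [15], we drop sub-Gaussianity and require nonnegative means.

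**Policies.** Policies are non-anticipating and may randomize. A *threshold learner* uses premium exactly when $Q(t)$ is below a threshold that depends only on $t$ and on the two lists of rewards observed so far. The threshold cannot depend on the arrivals; otherwise every deterministic policy would qualify.

**Objective.** Let $J_\pi(T;\nu)$ be the expected reward minus holding cost on $[0,T]$, starting empty. With $\mathtt{OPT}(\nu)$ the optimal long-run average under full information,
$$\mathtt{Regret}_\pi(T;\nu)=T\,\mathtt{OPT}(\nu)-J_\pi(T;\nu).\tag{1}$$
A policy is *Bayes-optimal* for a prior on $\mathcal N$ if it minimizes the prior average of (1), or equivalently maximizes that of $J_\pi$.

**Beliefs.** A belief $\omega$ is a probability measure on $\mathcal N$. Event times carry no information about $\nu$, so the belief changes only at completions. Let $P_xf(\omega)$ be the expectation of $f$ at the posterior after one sample from mode $x$. For a bounded measurable function $h$ of the instance, write $h(\omega)=\int h\,d\omega$. Then
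$$P_pP_b=P_bP_p,\qquad P_xh=h.\tag{2}$$
The first identity holds because both sides describe the posterior after one sample of each mode. The second is the martingale property of posterior means.

**Bellman equation.** Let $V(s,q,\omega)$ be the optimal expected payoff with time $s$ remaining, queue length $q$ and belief $\omega$. We omit arguments that are held fixed. Define
$$\Lambda f(q)=\lambda\big(f(q+1)-f(q)\big),\qquad B_xf(q)=\mu^x\big(P_xf(q-1)-f(q)\big).$$
For $q\ge1$, put $A_x=\mu^xr^x+B_xV$ and $M=\max(A_p,A_b)$, and put $M=0$ at $q=0$. Then
$$\partial_sV=-cq+\Lambda V+M,\qquad V(0,\cdot,\cdot)=0.\tag{3}$$
The right side is globally Lipschitz in the norm $\sup|f|/(1+q)$, so (3) has a unique solution, continuously differentiable in $s$. By Dynkin's formula, any policy falls short of this solution by the expected integral of $M-A_{x(t)}$ over its busy time, where $x(t)$ is the mode used.

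Optimal actions are therefore determined by the sign of the *advantage* $D=A_p-A_b$. We write $\pi^*$ for the optimal policy that uses premium exactly when $D>0$, and set
$$\kappa=c(\mu^b-\mu^p),\qquad D^\pm=\max(\pm D,0).$$

## 3 Fixed Population Setting

We begin with a variant in which a fixed number of customers arrive and all are served. The state is $(m,q,\omega)$, where $m$ customers remain to be served and $q\le m$ of them are present. A completion lowers both $m$ and $q$ by one, and $\Lambda=0$ when $q=m$. With these conventions the value function satisfies (3) with left side zero, and it vanishes at $m=0$.

The following identity underlies both settings.

**Lemma 1 (Advantage equation).** *For $q\ge2$,*
$$\partial_sD=\Lambda D+B_pD^+-B_bD^--\kappa.\tag{4}$$
*In the fixed population setting, the same holds with left side zero.*

The value function does not appear in (4), and the coefficients do not depend on $q$. This gives monotonicity once the boundary $q=1$ is handled.

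**Theorem 1 (Threshold optimality for a fixed population).** *Let $\lambda>0$, $c\ge0$ and $\mu^p\le\mu^b$. For every $m$ and every belief $\omega$, the advantage $D(m,q,\omega)$ is nonincreasing in $q\in\{1,\dots,m\}$. Hence a threshold rule, with threshold depending on $(m,\omega)$, is Bayes-optimal.*

## 4 Fixed Horizon Setting: Towards an Exactly Optimal Learner

Under criterion (1), a longer queue also means that more customers will be served in total. This can raise the value of information, and monotonicity can fail. Our main result confines the failure to a bounded window.

**Theorem 2 (Threshold optimality outside a bounded window).** *Let $c>0$, $\mu^p<\mu^b$ and $\lambda<\mu^b$. There are finite constants $T_0$ and $Q_0$, depending only on $(\lambda,\mu^p,\mu^b,c,R,\sigma)$, with the following property. For every $s\ge T_0$ and every belief $\omega$, there is $Q^*(s,\omega)\in\{1,\dots,Q_0\}$ such that*
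$$D(s,q,\omega)>0\ \text{ for }1\le q<Q^*,\qquad D(s,Q^*,\omega)\le0,\qquad D(s,q,\omega)<0\ \text{ for }q>Q^*.$$
*Thus, for every prior and every $T$, the Bayes-optimal policy $\pi^*$ is a threshold learner on $[0,T-T_0]$. Every Bayes-optimal policy follows the same rule there almost everywhere, except for a possible tie at $q=Q^*$.*

The theorem covers all three stability regimes of [15], since $\mu^p$ may be above, equal to or below $\lambda$. The bound $Q_0$ shows that, outside the window, no amount of uncertainty justifies a premium experiment at a very long queue.

The proof has two main parts. We first show that, far from the horizon, the marginal value of a customer is uniformly close to a posterior mean. By (2), both experiments leave that quantity unchanged on average, which restores the boundary inequality of Theorem 1. We then show that violations created near the horizon die out after a bounded time.

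**Prior-free optimality of threshold learners.** A *finite mixture* draws one of finitely many policies at time zero and follows it.

**Corollary 3 (Complete class).** *Assume the conditions of Theorem 2, and let $\mathcal N_0\subset\mathcal N$ be totally bounded in total variation. For every $T$, every policy $\pi$ and every $\varepsilon>0$, there is a finite mixture $\pi'$ of policies that are threshold learners on $[0,T-T_0]$, with thresholds at most $Q_0$, such that*
$$\mathtt{Regret}_{\pi'}(T;\nu)\le\mathtt{Regret}_\pi(T;\nu)+\varepsilon\qquad\text{for all }\nu\in\mathcal N_0.$$
*The components can be taken to be threshold learners on all of $[0,T]$ if $\varepsilon$ is replaced by $\varepsilon+\mu^bRT_0$.*

Examples of such families are ratings on a fixed finite scale and Gaussian rewards with a fixed positive variance. On these, mixtures of threshold learners attain the minimax regret up to an additive constant.

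**Limits of the threshold structure.** Neither the window nor the restriction to two modes comes from the method of proof.

**Proposition 4 (Counterexamples).**

*(a) For all $0<\lambda<\mu^b$ and $s>0$, there are $c>0$, $\mu^p\in(\lambda,\mu^b)$ and a two-point belief, with rewards in $[0,2]$, such that at remaining time $s$ base is strictly optimal at $q=1$ and premium is strictly optimal at some larger $q$.*

*(b) There is a system with three modes, each of which stabilizes the queue, and a two-point belief such that, for all sufficiently large $s$, the unique optimal mode at $q=3$ is slower than the unique optimal mode at $q=2$.*

Our proof gives no explicit value for $T_0$, and computing $Q^*(s,\omega)$ still requires solving (3). We do not know whether the structure survives when the service rates must also be learned.

## References

[1] S. Adler and V. Subramanian. Bayesian learning of optimal policies in Markov decision processes with countably infinite state-space. arXiv:2306.02574, 2023.

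[2] P. Afèche and B. Ata. Bayesian dynamic pricing in queueing systems with unknown delay cost characteristics. *Manufacturing & Service Operations Management*, 15(2):292–304, 2013.

[3] S. Alizamir, F. de Véricourt, and P. Sun. Diagnostic accuracy under congestion. *Management Science*, 59(1):157–171, 2013.

[4] D. A. Berry. A Bernoulli two-armed bandit. *Annals of Mathematical Statistics*, 43(3):871–897, 1972.

[5] X. Chen, G. Hong, and Y. Liu. Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534, 2026.

[6] A. Cohen, V. Subramanian, and Y. Zhang. Learning-based optimal admission control in a single-server queuing system. *Stochastic Systems*, 14(1):69–107, 2024.

[7] T. B. Crabill. Optimal control of a service facility with variable exponential service times and constant arrival rate. *Management Science*, 18(9):560–566, 1972.

[8] J. Fabius and W. R. van Zwet. Some remarks on the two-armed bandit. *Annals of Mathematical Statistics*, 41(6):1906–1916, 1970.

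[9] J. M. George and J. M. Harrison. Dynamic control of a queue with adjustable service rate. *Operations Research*, 49(5):720–731, 2001.

[10] R. Kumar, M. E. Lewis, and H. Topaloglu. Dynamic service rate control for a single-server queue with Markov-modulated arrivals. *Naval Research Logistics*, 60(8):661–677, 2013.

[11] T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

[12] G. Montanari, M. Scarsini, and V. Perchet. Learning when to automate: Queue control in human-AI service systems. arXiv:2607.06017, 2026.

[13] S. Stidham Jr. and R. R. Weber. Monotonic and insensitive optimal policies for control of queues with undiscounted costs. *Operations Research*, 37(4):611–625, 1989.

[14] A. Wald. *Statistical Decision Functions*. Wiley, 1950.

[15] W. Xing, Y. Hu, A. Kalvit, and V. Sarhangian. Online learning for dynamic service mode control. NeurIPS 2025 Workshop MLxOR.

## A Proofs for Section 3

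**Proof of Lemma 1.** Apply $B_p-B_b$ to (3) at $q\ge2$. This operator commutes with $\partial_s$ and $\Lambda$. In the fixed population setting, this is because a completion leaves $m-q$ unchanged.

The operator sends $-cq$ to $-\kappa$. It sends $V$ to $D-(\mu^pr^p-\mu^br^b)$, and the bracket depends on neither $s$ nor $q$. Since $M=A_b+D^+=A_p+D^-$,
$$(B_p-B_b)M=B_pA_b-B_bA_p+B_pD^+-B_bD^-.$$
By (2), $B_pr^b=B_br^p=0$ and $B_pB_bV=B_bB_pV$. Hence $B_pA_b=B_bA_p$, which gives (4). ∎

**Proof of Theorem 1.** *The boundary.* Put $d(m,q)=V(m,q)-V(m,q+1)$ for $0\le q<m$. The Bellman equation at $q=0$ gives $d(m,0)=0$.

For $1\le q<m$, let $x$ be optimal at $(m,q+1)$. Compare the Bellman equation there with the Bellman inequality for $x$ at $(m,q)$. This gives
$$(\lambda+\mu^x)\,d(m,q)\ge c+\lambda\mathbf 1\{q+1<m\}\,d(m,q+1)+\mu^xP_xd(m-1,q-1).$$
So $d\ge0$, by induction upward in $m$ and downward in $q$.

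For $m\ge2$ we have $V(m-1,0)=V(m-1,1)$, so $A_x(m,1)-A_x(m,2)=-\mu^xd(m,1)$. Therefore
$$D(m,1)-D(m,2)=(\mu^b-\mu^p)\,d(m,1)\ge0.$$

*The interior.* We use induction on $m$; the case $m=1$ is trivial. The function $\varphi(y)=\mu^py^+-\mu^by^-$ is strictly increasing. For $2\le q\le m$, Lemma 1 reads
$$\varphi(D(m,q))=\Lambda D(m,q)+G(q),$$
where
$$G(q)=\mu^pP_pD^+(m-1,q-1)-\mu^bP_bD^-(m-1,q-1)-\kappa.$$
By the induction hypothesis, $G$ is nonincreasing.

We have $\Lambda D(m,m)=0$. Suppose that $\Lambda D(m,q+1)\le0<\Lambda D(m,q)$ for some $2\le q<m$. Then $\varphi(D(m,q))>\varphi(D(m,q+1))$, which contradicts $\Lambda D(m,q)>0$. Downward induction in $q$ gives $\Lambda D\le0$ for all $q\ge2$. ∎

## B Proof of Theorem 2

Throughout, $C$ denotes a finite constant that depends only on $(\lambda,\mu^p,\mu^b,c,R,\sigma)$ and may change from line to line. We write $\omega(t)$ for the belief at time $t$, set $V=0$ for $s<0$, and put
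$$v(s,\omega)=V(s,0,\omega),\qquad\delta(s,q,\omega)=V(s,q,\omega)-V(s,q-1,\omega).$$
Two facts are immediate. A free sample can be ignored, so $P_xV\ge V$. Truncating a policy loses reward at rate at most $\mu^bR$, so $\partial_sV\le\mu^bR$.

### B.1 A priori bounds

**Lemma 2.** *Let $q\ge1$. Run $\pi^*$ from $(s,q,\omega)$, and let $t$ be the minimum of $s$ and the first time the queue equals $1$. Then*
$$\delta(s,q,\omega)\le\mathbb E\big[-ct+\delta(s-t,1,\omega(t))\big].\tag{5}$$
*Moreover,*
$$-Cq\le\delta\le C,\qquad|A_x|\le Cq,\qquad P_xv\le v+C,$$
*and $|\partial_sV|\le C(1+q)$ for all $q\ge0$.*

*Proof.* A system started from $q-1$ can copy the modes of the system started from $q$ until time $t$, with the same arrivals, completions and rewards. It saves $ct$ in holding cost, which proves (5). By (3), $\delta(s,1)=\partial_sv/\lambda\le\mu^bR/\lambda$. So (5) gives $\delta\le C$.

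For the lower bound, start from $q$ and use base until the queue reaches $q-1$. This takes an $M/M/1$ busy period $\tau$ and has expected holding cost at most $Cq$. Then ignore the samples collected and act optimally. The continuation value is
$$V(s-\tau,q-1,\omega)\ge V(s,q-1,\omega)-\mu^bR\tau.$$
Hence $\delta\ge-Cq$.

Next,
$$A_x=\mu^x\big(r^x+(P_xV-V)(q-1)-\delta(q)\big)\ge-C,$$
while $M=\partial_sV+cq-\lambda\delta(q+1)\le Cq$. So $|A_x|\le Cq$. The displayed identity at $q=1$ bounds $P_xv-v$, and (3) bounds $|\partial_sV|$. ∎

**Lemma 3 (Long queues).** *There are constants $s_0,Q_0$ such that $D\le0$ for $s\ge s_0$ and $q\ge Q_0$, with strict inequality when $s>s_0$ and $q>Q_0$.*

*Proof.* Let $K=\max\{\mu^pR,\ \sup_{s,\omega}D(s,1,\omega)\}$, which is finite by Lemma 2. Put
$$\psi(s,q)=\Big(K-\frac{\kappa s}2\Big)^++\Big(K-\frac{\kappa(q-1)}{2\mu^p}\Big)^+,\qquad e=D-\psi.$$
Then $e\le0$ when $s=0$ or $q=1$. Where $D\ge0$ and $q\ge2$, equation (4) gives
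$$\partial_sD\le\Lambda D+\mu^p\big(P_pD^+(q-1)-D(q)\big)-\kappa.\tag{6}$$
The barrier satisfies $\psi\ge0$, $\Lambda\psi\le0$, $-\partial_s\psi\le\kappa/2$ and $\mu^p(\psi(q-1)-\psi(q))\le\kappa/2$. So, for almost every $s$ at which $e>0$,
$$\partial_se\le\lambda e^+(q+1)+\mu^pP_pe^+(q-1).$$
The finite quantity $a(s)=\sup_{s'\le s,\,q,\,\omega}e^+(s',q,\omega)/q$ therefore satisfies $a(s)\le(2\lambda+\mu^p)\int_0^sa$. By Gronwall's inequality, $a=0$. Take $s_0=2K/\kappa$ and $Q_0=1+\lceil2K\mu^p/\kappa\rceil$.

If $D=0$ at a point with $s>s_0$ and $q>Q_0$, then (6) gives $\partial_sD\le-\kappa$ there. Then $D>0$ at slightly smaller $s$, a contradiction. ∎

While at least $s_0$ time remains, the queue under $\pi^*$ can be coupled below the queue under the fixed threshold $Q_0$. The latter is positive recurrent with a geometric stationary tail. In the remaining time, the queue grows by at most a Poisson variable of mean $\lambda s_0$. So, for every horizon and belief, and every $t$ up to the horizon,
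$$\mathbb E\,Q(t)^2\le C\qquad\text{under $\pi^*$ with }Q(0)\le1.\tag{7}$$

### B.2 The marginal value of a customer

**Lemma 4.** *There is a bounded measurable function $g$ on $\mathcal N$ such that, with $g(\omega)=\int g\,d\omega$,*
$$\lim_{s\to\infty}\ \sup_\omega\big|\delta(s,1,\omega)-g(\omega)/\lambda\big|=0.$$

*Proof. Step 1: a sublinear bound.* By Lemma 2, $|V(z,q,\omega)-v(z,\omega)|\le Cq^2$. Split a horizon $s+z$ at time $s$ and use (7) to get
$$\mathbb E\,v(z,\omega(s))-C\le v(s+z,\omega)-v(s,\omega)\le\mathbb E'\,v(z,\omega(s))+C.\tag{8}$$
Here $\mathbb E$ and $\mathbb E'$ refer to $\pi^*$ for horizons $s$ and $s+z$, respectively.

For a known instance $\nu$, (8) says that the Lipschitz function $v(\cdot,\nu)$ is additive up to $C$. By Fekete's lemma, $g(\nu)=\lim_z v(z,\nu)/z$ exists and $|v(z,\nu)-zg(\nu)|\le C$. Since knowing $\nu$ can only help, $v(z,\omega)\le zg(\omega)+C$.

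Conversely, give the learner $n$ free samples of each mode. Let it follow the full-information optimal policy for the sample means $\hat r^x$, clipped to $[0,R]$. Its loss relative to knowing $\nu$ is at most
$$2\mu^bz\,\mathbb E\max_x|\hat r^x-r^x|\le4\mu^bz\sigma/\sqrt n.$$
By Lemma 2, the free samples are worth at most $2nC$. Taking $n=1+\lfloor z^{2/3}\rfloor$ gives $|v(z,\omega)-zg(\omega)|\le C(1+z^{2/3})$.

For $z\ge0$, define
$$F(s,z,q,\omega)=V(s+z,q,\omega)-V(s,q,\omega)-zg(\omega).$$
Since $g(\omega(t))$ is a bounded martingale, (8) and Lemma 2 give
$$|F(s,z,0,\omega)|\le C(1+z^{2/3})\ \ (s\ge0),\qquad|F(s,z,q,\omega)|\le Cz(1+q).\tag{9}$$
For $q=0,1$, let $\Phi_q(z)=\limsup_{s\to\infty}\sup_\omega|F(s,z,q,\omega)|$. These functions are Lipschitz and vanish at $0$. We show that they vanish everywhere.

*Step 2: a busy period.* Start from $q=1$, let $\tau$ be the time at which the queue empties, and put $t=\tau\wedge(s/2)$. Follow $\pi^*$ for horizon $s+z$ until $t$. This is optimal for horizon $s+z$ and feasible for horizon $s$, so
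$$F(s,z,1,\omega)\le\mathbb E\,F(s-t,z,Q(t),\omega(t)).$$
The reverse inequality holds under $\pi^*$ for horizon $s$.

Under either policy, the coupling preceding (7) shows that $\mathbb P(\tau>s/2)\to0$ uniformly in $\omega$. By (7), (9) and Cauchy–Schwarz, this event contributes at most $Cz\sqrt{\mathbb P(\tau>s/2)}$. On its complement, $Q(t)=0$ and $s-t\ge s/2$. Hence $\Phi_1\le\Phi_0$.

*Step 3: an idle period.* Let $\xi,\xi'$ be independent exponential variables of rate $\lambda$. We have $v(s)=\mathbb E\,V(s-\xi,1)$, so by memorylessness
$$v(s+z)-v(s)=\mathbb E\big[V(s+z-\xi,1)-V(s-\xi',1);\ \xi\le z\big].$$
Put $Z=(z-\xi+\xi')\mathbf 1\{\xi\le z\}$. Then $Z\ge0$, $\mathbb EZ=z$ and $\mathbb P(Z=0)=e^{-\lambda z}$. The last display becomes
$$F(s,z,0,\omega)=\mathbb E\,F(s-\xi',Z,1,\omega).$$
By (9), the reverse Fatou lemma and Step 2, $\Phi_0(z)\le\mathbb E\,\Phi_0(Z)$.

Iterate the transition $z\mapsto Z$ to obtain a nonnegative martingale $Z_k$, started at $z$ and absorbed at $0$. Let $p_k=\mathbb P(Z_k>0)$. For every $L>0$, Markov's inequality gives
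$$p_k-p_{k+1}=\mathbb E[e^{-\lambda Z_k};Z_k>0]\ge e^{-\lambda L}(p_k-z/L).$$
The left side tends to zero, so $\lim_k p_k\le z/L$ for every $L$. Thus $p_k\to0$. By (9) and Hölder's inequality,
$$\Phi_0(z)\le\mathbb E\,\Phi_0(Z_k)\le C\big(p_k+z^{2/3}p_k^{1/3}\big)\to0.$$
So $\Phi_0=\Phi_1=0$.

Finally, $\delta(s,1,\omega)-g(\omega)/\lambda=\mathbb E\,F(s-\xi,\xi,1,\omega)$. This tends to zero uniformly in $\omega$, by dominated convergence. ∎

### B.3 The boundary inequality

**Lemma 5.** *There are constants $\epsilon>0$ and $s_1\ge s_0$ such that $(1+\epsilon)D(s,2,\omega)<D(s,1,\omega)$ for all $s\ge s_1$ and all $\omega$.*

*Proof.* Let $\eta(s)=\sup_{s'\ge s,\,\omega}|\delta(s',1,\omega)-g(\omega)/\lambda|$. It is finite, and it decreases to zero by Lemma 4. Take $s$ with $cs/4\ge\eta(0)$. Considering $t\le s/2$ and $t>s/2$ separately gives
$$-ct+\eta(s-t)\le-ct/2+\eta(s/2)\qquad(0\le t\le s).$$
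In (5) with $q=2$, the queue cannot reach $1$ before the first completion, so $\mathbb Et\ge(1-e^{-\mu^bs})/\mu^b$. Since $\mathbb E\,g(\omega(t))=g(\omega)$,
$$\delta(s,2,\omega)\le\frac{g(\omega)}\lambda-\frac{c\,(1-e^{-\mu^bs})}{2\mu^b}+\eta(s/2).$$

By the definition of $A_x$, we have $A_x(2)-A_x(1)=\mu^x(P_x\delta(1)-\delta(2))$. Using $P_xg=g$,
$$D(1)-D(2)\ge(\mu^b-\mu^p)\big(g/\lambda-\delta(2)\big)-2\mu^b\eta(s)\ge\frac{\kappa}{3\mu^b}$$
for all large $s$, uniformly in $\omega$. Since $|D(2)|\le C$, any sufficiently small $\epsilon>0$ works. ∎

### B.4 Violations die out

Define
$$w(q)=(1+\epsilon)D(q+1)-D(q),$$
$$w_p(q)=(1+\epsilon)D^+(q+1)-D^+(q),\qquad w_b(q)=D^-(q)-(1+\epsilon)D^-(q+1).$$
Then $w=w_p+w_b$. The maps $y\mapsto y^+$ and $y\mapsto-y^-$ are nondecreasing, so both summands have the weak sign of $w$. Put $u=w^+$ and $u_x=w_x^+$, so that $u=u_p+u_b\le Cq$.

Fix $s\ge s_1$. Lemma 5 gives $u(1)=0$, and Lemma 3 gives $u_p(q)=0$ for $q\ge Q_0$. For $q\ge2$, subtract (4) at $q$ from $1+\epsilon$ times (4) at $q+1$:
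$$\partial_sw=\Lambda w+B_pw_p+B_bw_b-\epsilon\kappa.$$
Consequently,
$$\partial_sw\le\Lambda u+B_pu_p+B_bu_b-\epsilon\kappa\qquad\text{wherever }w\ge0.\tag{10}$$
Where $w\le0$, the sum $\Lambda u+B_pu_p+B_bu_b$ is nonnegative. So, for $q\ge2$ and almost every $s\ge s_1$,
$$\partial_su\le\Lambda u+B_pu_p+B_bu_b.\tag{11}$$

*A weight that works for both modes.* Let
$$\theta=\frac{\mu^b-\lambda}{2\mu^b},\qquad\theta_q=\theta\Big(\frac{\mu^p}{\mu^b}\Big)^{(Q_0-q)^+},\qquad f(1)=1,\qquad f(q+1)=(1-\theta_q)f(q).$$
Then $\sum_q qf(q)<\infty$. For $q\ge2$, we have $\mu^x\theta_q\ge\mu^b\theta_{q-1}$ whenever $x=b$ or $q\le Q_0$.

The constant $\gamma=\frac12\theta_1\big(\mu^b-\lambda/(1-\theta)\big)$ is positive. Choose $y\in(0,1)$ with $\mu^b(1/y-1)=\gamma$. For $q\ge2$, and $x=b$ or $q\le Q_0$,
$$\frac{\lambda\big(f(q-1)-f(q)\big)+\mu^x\big(f(q+1)/y-f(q)\big)}{f(q)}\le\frac{\lambda\theta_{q-1}}{1-\theta}-\mu^b\theta_{q-1}+\gamma\le-\gamma.\tag{12}$$

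*Exponential decay.* Define the positive operator $S=\sum_{i,j\ge0}y^{i+j}P_p^iP_b^j$. For $h\ge0$ we have $h\le Sh$. Because the kernels commute, we also have $SP_xh\le Sh/y$ for both modes. Let
$$L(s,\omega)=\sum_{q\ge2}f(q)\,Su(s,q,\omega)\le C.$$
Integrate (11) in time, apply $S$, and sum against $f$. All sums converge absolutely. After shifting indices and using $u(1)=0$, the coefficient of $Su_x(q)$ is at most the numerator in (12). Since $u_p(q)=0$ for $q\ge Q_0$, inequality (12) applies to every nonzero term. Hence
$$L(s')-L(s)\le-\gamma\int_s^{s'}L\qquad(s_1\le s\le s').$$
It follows that $u(s,q,\omega)\le Ce^{-\gamma(s-s_1)}/f(q)$, uniformly in $\omega$.

*Extinction.* Choose a constant $s_2\ge s_1$ such that $u\le\epsilon\kappa/(2(\lambda+2\mu^b))$ for all $s\ge s_2$, $q\le Q_0+1$ and $\omega$. For $s\ge s_2$ and $2\le q\le Q_0$, inequality (10) then gives $\partial_sw\le-\epsilon\kappa/2$ wherever $w\ge0$. So $w<0$ for all $s\ge T_0:=s_2+2/(\lambda+2\mu^b)$. Together with Lemma 5, this gives
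$$(1+\epsilon)D(s,q+1,\omega)<D(s,q,\omega)\qquad(s\ge T_0,\ 1\le q\le Q_0).$$

Let $Q^*(s,\omega)$ be the first $q\ge1$ with $D\le0$. Lemma 3 gives $Q^*\le Q_0$. The last display gives $D<0$ for $Q^*<q\le Q_0+1$, and Lemma 3 gives $D<0$ for larger $q$.

The posterior is a function of the two lists of rewards, so $\pi^*$ is a threshold learner on $[0,T-T_0]$. The claim about every optimal policy follows from the shortfall formula after (3). ∎

## C Proofs of Corollary 3 and Proposition 4

**Proof of Corollary 3.** We first reduce to finitely many instances. Suppose the reward laws of $\nu$ and $\nu'$ are within total variation $\zeta$. Their means differ by at most $2\sqrt{\zeta(R^2+\sigma^2)}$. Given the number $N$ of arrivals, their first $N$ rewards in each mode can be coupled to agree with probability at least $1-2N\zeta$. We also have
$$J_\pi(T;\nu)=\mathbb E\int_0^T\big(\mu^{x(t)}r^{x(t)}\mathbf 1\{Q(t)>0\}-cQ(t)\big)\,dt,$$
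and the integral is bounded in absolute value by $T(\mu^bR+cN)$. So $J_\pi(T;\cdot)$ is uniformly continuous, uniformly in $\pi$. It therefore suffices to prove the claim, with $\varepsilon/2$, on a sufficiently fine finite net $\nu_1,\dots,\nu_k$.

Let $\mathcal C$ be the convex hull of the vectors $\big(J_{\pi'}(T;\nu_i)-J_\pi(T;\nu_i)\big)_{i\le k}$. Here $\pi'$ ranges over policies that are threshold learners on $[0,T-T_0]$ with thresholds at most $Q_0$.

Suppose $\mathcal C$ misses the open convex set $\{y:y_i>-\varepsilon/2\text{ for all }i\}$. Separation gives a probability vector $\alpha$ with $\alpha\cdot y\le-\varepsilon/2$ on $\mathcal C$. Under the prior $\alpha$, every such $\pi'$ is then strictly worse than $\pi$. This contradicts Theorem 2, applied with any fixed version of the posterior on data of probability zero. So some point of $\mathcal C$, which is a finite mixture, has the required property.

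For the last claim, switch each component to base during the final window. This does not increase the expected holding cost, and it loses at most $\mu^bRT_0$ in expected reward. ∎

**Proof of Proposition 4(a).** First take $c=0$ and $\mu^p=\mu^b=\mu$. The expected number of completions $n(s,q)$ then does not depend on the policy. It satisfies $n(s,0)<\mu s$ and $n(s,q)\to\mu s$ as $q\to\infty$.

Let base always pay $1$. Let premium pay an unknown constant, equal to $2$ with probability $\beta$ and $0$ otherwise, where
$$\frac1{2+\mu s}<\beta<\frac1{2+n(s,0)}.$$
One premium sample reveals the instance, so $P_pV=(1+\beta)n$. Write $V=n+W$, where $W\ge0$. Then
$$D(s,q)/\mu=2\beta-1+\beta n(s,q-1)-W(s,q-1).$$
This is negative at $q=1$.

Put $j=2\beta-1+\beta\mu s>0$. If the first premium completion occurs at time $t$, the expected gain over always using base is at most $j-\beta\mu t$. That completion comes no earlier than an exponential time $\xi$ of rate $\mu$. So $W\le\mathbb E(j-\beta\mu\xi)^+<j$, uniformly in $q$. Hence $D(s,q)>0$ for large $q$.

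The solution of (3) is continuous in $(c,\mu^p)$, by Gronwall's inequality. Both strict inequalities therefore persist for small $c>0$ and $\mu^p$ slightly below $\mu^b$. ∎

**Proof of Proposition 4(b).** Let $c=1$ and $\lambda\le1/20$, and let the mean service times be $(t_1,t_2,t_3)=(1,9,10)$. Rewards are deterministic. Under the belief $\omega$ they equal $(40,48,49)$ or $(0,48,47)$, each with probability $1/2$. Modes 1 and 3 reveal the instance, and mode 2 reveals nothing. The Bellman equation is (3), with $M$ the maximum over three modes.

Under any policy, the queue is dominated by an $M/M/1$ queue $\bar Q$ with service rate $1/10$. Hence $|\partial_sV(s,q)|\le49\,\mathbb E_q\bar Q(s)$, which is $O(\lambda)$ for $q\le3$ and all large $s$. Likewise,
$$\delta(s,1)=\partial_sV(s,0)/\lambda\le49\,\mathbb P_0(\bar Q(s)>0)/\lambda\le490.$$
The proofs of (5) and of $\delta\ge-Cq$ apply unchanged, with mode 1 as base. They bound $|\delta(q)|$ for $q\le4$, uniformly in $s$ and in $\lambda\le1/20$.

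So, for $1\le q\le3$ and large $s$, equation (3) reads $\max_xA_x=q+e$ with $e=O(\lambda)$. Equivalently, and with the same maximizers,
$$V(q)=\max_x\big\{r^x-(q+e)t_x+P_xV(q-1)\big\}.\tag{13}$$
All values below hold up to $O(\lambda)$.

Let $\bar V$ be the average of the value functions of the two known instances. Measure all values relative to $\bar V(0)$, so that $V(0,\omega)\le0$. For the known instances, (13) gives $V(1)-V(0)=39$ in both, and $V(2)-V(1)=38$ and $30$, respectively. Thus $\bar V(1)=39$ and $\bar V(2)=73$.

At $\omega$ the mean rewards are $(20,48,48)$, and the three terms in (13) are as follows.

| $q$ | Mode 1 | Mode 2 | Mode 3 | Resulting $V(q,\omega)$ |
|---|---|---|---|---|
| 1 | 19 | $39+V(0,\omega)\le39$ | 38 | in $[38,39]$ |
| 2 | 57 | $30+V(1,\omega)\in[68,69]$ | 67 | in $[68,69]$ |
| 3 | 90 | $21+V(2,\omega)\le90$ | 91 | 91 |

For sufficiently small $\lambda$ and all large $s$, mode 2 is uniquely optimal at $q=2$, and the slower mode 3 is uniquely optimal at $q=3$. ∎
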